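# Exact Implicit Multifunction Theorems for Generic Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the implicit multifunction theorem of Ledyaev and Zhu for the inclusion $y\in F(x,p)$. We assume that $F$ has closed graph, that $x$ and $p$ range over Banach spaces with separable duals, and that $y$ ranges over an Asplund space. For all $y$ outside one meager set, their infinitesimal condition, in localized form, is necessary as well as sufficient for the metric estimate. At every solution where the estimate holds, the limiting coderivative of the implicit multifunction is then given exactly by that of $F$. If the range space is finite dimensional, a second exact formula holds at such solutions for almost every $y$. No smoothness, convexity, normal regularity or definability of $F$ is required. Scalar examples show that the exceptional sets cannot be reduced and that separability cannot be omitted.

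**Key Words.** Implicit multifunction, coderivative, metric subregularity, Aubin continuity, Baire category, smooth variational principle.

**AMS subject classification:** 49J53, 49J52, 26B10.

## 1 Introduction

This paper concerns the inclusion
$$y\in F(x,p),\tag{1}$$
where $F:X\times P\to2^Y$ has closed graph, and its implicit multifunction $G_y(p):=\{x:y\in F(x,p)\}$.

Under a coderivative condition at approximate projections, Ledyaev and Zhu [15, Theorem 3.6] proved that $G_0$ has nonempty values, satisfies a metric estimate, and has a coderivative that can be computed from the function $d(0,F(x,p))$. They asked how this coderivative is related to that of $F$ itself. The classical implicit function theorem suggests the formula
$$D^*G_y(p;x)(x^*)=\bigcup_{y^*\in Y^*}\{p^*:(-x^*,p^*)\in D^*F(x,p;y)(y^*)\}.\tag{2}$$
They proved (2) when the graph of $F$ is normally regular, that is, when its Fréchet and limiting normal cones coincide [15, Proposition 3.7]. This is restrictive. For a Lipschitz mapping between finite dimensional spaces it amounts to strict differentiability [18].

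The existence statement and the metric estimate have since been extended in many directions; see [2, 6, 13, 19, 20]. Coderivative conditions are known to be necessary when the estimate is required for all nearby right-hand sides [18], and for a single right-hand side in the convex case [2].

Less is known about (2). For limiting coderivatives the inclusion "$\subset$" holds under metric subregularity [11, 14], and there are directional refinements [10]. The equalities known to us require further structure, such as normal regularity or smooth data with a surjective derivative [16], [18, Chapter 4]. The generic results of [5, 12] concern semialgebraic or tame data.

We show that no such structure is needed for most right-hand sides. Let $X^*$ and $P^*$ be separable and let $Y$ be Asplund. Our main result, Theorem 3.6, contains three new assertions.

1. For $y$ outside a meager set, the limiting version of (2) holds for every $x^*$ at *every* solution of (1) where the metric estimate holds.
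2. For the same $y$, the localized infinitesimal condition is equivalent to the local metric estimate, with the same supremum of admissible constants.
3. If $\dim Y<\infty$, then for almost every $y$ an exact formula holds at every such solution, with limits of coderivatives of $F$ taken only along solutions of (1).

The exceptional sets depend on $F$ alone. We claim nothing new for a right-hand side prescribed in advance. Some restriction of this kind is unavoidable: Example 5.1 gives two Lipschitz equations for which all the coderivatives of $F$ considered here agree at a solution, while the implicit functions have different derivatives.

Our category argument is the one behind Fort's theorem on semicontinuous multifunctions [8]. We apply it to the normals of the solution sets, whose stability is in the spirit of [17]. The measure argument uses the classical link between multipliers and value functions [1]. To carry it out in infinite dimensions we prove a smooth variational principle in which one perturbation serves all right-hand sides.

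Section 2 contains the notation and the variational tools. Section 3 proves the implicit multifunction theorems. Section 4 applies them to Aubin continuity, generalized equations and intersections. Section 5 examines the exceptional sets.

## 2 Notation and Preliminaries

All spaces are real Banach spaces, and products carry the sum norm unless stated otherwise. The closed ball with center $z$ and radius $r$ is $B_r(z)$. We put $\inf\emptyset=+\infty$ and
$$\mathrm{pr}_\eta(y,S):=\{v\in S:\|v-y\|\le d(y,S)+\eta\}.$$

We use two standard facts [4, 18]. A space with separable dual is a separable Asplund space, and it has an equivalent norm that is $C^1$ away from the origin. Bounded sequences in the dual of an Asplund space have weak* convergent subsequences.

**Definition 2.1** *Let $S\subset Z$ be closed and let $z\in S$. The Fréchet normal cone $N(z,S)$ consists of all $z^*$ with $\langle z^*,u-z\rangle\le o(\|u-z\|)$ for $u\in S$. The limiting normal cone $\tilde N(z,S)$ consists of the weak\* limits of sequences $z_j^*\in N(z_j,S)$ with $S\ni z_j\to z$.*

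In the smooth spaces of [15] these are the cones used there; see [4, Chapter VIII].

**Definition 2.2** *Let $F:Z\to2^Y$ have closed graph and let $y\in F(z)$. We write $z^*\in D^*F(z;y)(y^*)$ if*
$$(z^*,-y^*)\in N((z,y),\mathrm{Graph}\,F).$$
*We write $z^*\in\tilde D^*F(z;y)(y^*)$ if there are points $(z_j,y_j)\to(z,y)$ of the graph and $z_j^*\in D^*F(z_j;y_j)(y_j^*)$ with $(z_j^*,y_j^*)\to(z^*,y^*)$ weak\*. If one can take $y_j=y$ for all $j$, we write $z^*\in D_0^*F(z;y)(y^*)$.*

We call these the Fréchet, limiting and level coderivatives. Clearly $D^*F\subset D_0^*F\subset\tilde D^*F$. Throughout, $S_y:=F^{-1}(y)$. Restricting the defining inequality to $S_y\times\{y\}$ gives
$$D^*F(z;y)(y^*)\subset N(z,S_y).\tag{3}$$

**Definition 2.3** *The multifunction $F$ is subregular at $(\bar z,y)\in\mathrm{Graph}\,F$ if, for some $\kappa>0$,*
$$d(z,S_y)\le\kappa\|v-y\|$$
*for all $(z,v)\in\mathrm{Graph}\,F$ near $(\bar z,y)$. It is metrically regular there if, for some $\kappa>0$,*
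$$d(z,S_{y'})\le\kappa\|v-y'\|\tag{4}$$
*for all $(z,v)\in\mathrm{Graph}\,F$ near $(\bar z,y)$ and all $y'$ near $y$.*

Subregularity persists, with the same constant, at nearby points of $S_y\times\{y\}$. Metric regularity persists at all nearby points of the graph.

We use the fuzzy sum rule [7] in the following form. Let $Z$ be Asplund, let $S\subset Z$ be closed, and let $\psi_1,\psi_2$ be continuous convex functions whose sum has a local minimum on $S$ at $\bar z$. Then for every $\eta>0$ there are points $z\in S$, $u_1$, $u_2$ in $B_\eta(\bar z)$ and functionals $z^*\in N(z,S)$, $u_i^*\in\partial\psi_i(u_i)$ with $\|z^*+u_1^*+u_2^*\|<\eta$. The next lemma is a standard consequence.

**Lemma 2.4** *Let $Z$ be Asplund, let $S\subset Z$ be closed and let $\psi$ be continuous and convex. Suppose that $z_1\in S$, $\varepsilon,\lambda>0$ and*
$$\psi(z_1)<\inf_{S\cap B_\lambda(z_1)}\psi+\varepsilon\lambda .$$
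*Then there are $z\in S\cap B_\lambda(z_1)$, $u\in B_\lambda(z_1)$, $z^*\in N(z,S)$ and $u^*\in\partial\psi(u)$ with $\|z^*+u^*\|<\varepsilon$.*

**Proof.** The inequality remains true with $\varepsilon'\lambda'$ in place of $\varepsilon\lambda$ for some $\varepsilon'<\varepsilon$ and $\lambda'<\lambda$. Ekeland's principle gives $z_2\in S\cap B_{\lambda'}(z_1)$ minimizing $\psi+\varepsilon'\|\cdot-z_2\|$ on $S\cap B_\lambda(z_1)$. Apply the sum rule at $z_2$. ■

The following theorem adapts the category method of Deville, Godefroy and Zizler [3]. We confine minimizing sequences near finite sets rather than near single points, as in the well-posedness criterion of Furi and Vignoli [9]. A simultaneous principle for convergent sequences of functions appears in [21].

**Theorem 2.5** (Simultaneous Smooth Variational Principle) *Let the norm of $Z$ be $C^1$ away from the origin and let $(T,d)$ be a $\sigma$-compact metric space. Let $g:Z\times T\to\mathbb R\cup\{+\infty\}$ be bounded below, somewhere finite and lower semicontinuous in $z$. Suppose that, for some $k>0$,*
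$$g(z,t)\le g(z,t')+k\,d(t,t')\quad\text{for all }z,t,t'.$$
*Then there are $C^1$ functions $h$ on $Z$, with $\|h\|_\infty+\|h'\|_\infty$ arbitrarily small, such that $g(\cdot,t)+h$ attains its minimum for every $t\in T$.*

**Proof.** Let $\mathcal H$ be the Banach space of $C^1$ functions for which the norm $\|h\|_\infty+\|h'\|_\infty$ is finite. For $h\in\mathcal H$ the function $w_h(t):=\inf_Z(g(\cdot,t)+h)$ is finite and $k$-Lipschitz.

Fix a nonempty compact set $K\subset T$ and $\delta>0$. Let $\mathcal U(K,\delta)$ consist of those $h$ for which there are a finite set $A\subset Z$ and $\eta>0$ such that
$$g(z,t)+h(z)\ge w_h(t)+\eta\quad\text{whenever }t\in K,\ d(z,A)\ge\delta .$$
This set is open, since a perturbation of norm less than $\eta/3$ preserves the inequality with $\eta/3$ in place of $\eta$.

To see that it is dense, take $h\in\mathcal H$ and $\eta>0$. Choose a finite $\eta/(4k)$-net $\{t_i\}$ of $K$ and points $a_i$ with $g(a_i,t_i)+h(a_i)<w_h(t_i)+\eta/2$. The set $A:=\{a_i\}$ satisfies
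$$\min_{a\in A}\,(g(a,t)+h(a))\le w_h(t)+\eta\quad(t\in K).$$
Choose $n$ with $n^{-1}\log|A|<\delta/2$ and put
$$s(z):=-\frac1n\log\sum_{a\in A}e^{-n\|z-a\|}.$$
This function is $1$-Lipschitz, is $C^1$ off $A$, and satisfies $d(z,A)-\delta/2\le s(z)\le d(z,A)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\delta/4]$ and to $0$ on $[\delta/2,\infty)$, with $|\chi'|\le5/\delta$. Then $b:=\chi\circ s$ equals $1$ near $A$, so it is $C^1$ on $Z$. It vanishes where $d(z,A)\ge\delta$, and $\|b\|_{\mathcal H}\le1+5/\delta$ regardless of the size of $A$.

For $h_1:=h-2\eta b$ we have $w_{h_1}\le w_h-\eta$ on $K$. If $t\in K$ and $d(z,A)\ge\delta$, then
$$g(z,t)+h_1(z)\ge w_h(t)\ge w_{h_1}(t)+\eta .$$
Thus $h_1\in\mathcal U(K,\delta)$. Since $\eta$ is arbitrary, density follows.

Write $T=\bigcup_iK_i$ with $K_i$ compact. By Baire's theorem, $\bigcap_{i,j}\mathcal U(K_i,1/j)$ is dense in $\mathcal H$. Let $h$ belong to this set and let $t\in T$. For every $j$, a minimizing sequence of $g(\cdot,t)+h$ eventually stays within $1/j$ of a finite set. It is therefore totally bounded and has a convergent subsequence, whose limit is a minimizer by lower semicontinuity. ■

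## 3 Implicit Multifunction Theorems

With $Z=X\times P$, the graph of $G_y$ is $S_y$ with its coordinates interchanged. Hence
$$p^*\in\tilde D^*G_y(p;x)(x^*)\iff(-x^*,p^*)\in\tilde N((x,p),S_y),\tag{5}$$
and the same holds for the Fréchet objects. We therefore study the normals to $S_y$ first. The following estimates are essentially known [14, 15].

**Lemma 3.1** *Let $Z$ and $Y$ be Asplund. Let $F:Z\to2^Y$ have closed graph and be subregular at $(z_0,y)$ with constant $\kappa$.*

(a) *For $z_0^*\in N(z_0,S_y)$ and $\varepsilon>0$ there are $(z,v)\in\mathrm{Graph}\,F\cap B_\varepsilon(z_0,y)$ and $z^*\in D^*F(z;v)(y^*)$ with*
$$\|z^*-z_0^*\|<2\varepsilon,\qquad\|y^*\|\le\kappa(\|z_0^*\|+\varepsilon)+\varepsilon .$$

(b) *We have*
$$\bigcup_{y^*}D_0^*F(z_0;y)(y^*)\subset\tilde N(z_0,S_y)\subset\bigcup_{y^*}\tilde D^*F(z_0;y)(y^*).\tag{6}$$

**Proof.** The convex function
$$\psi(z):=\varepsilon\|z-z_0\|-\langle z_0^*,z-z_0\rangle\tag{7}$$
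has Lipschitz constant $L:=\|z_0^*\|+\varepsilon$ and is nonnegative on $S_y$ near $z_0$. For points $(z,v)$ of the graph near $(z_0,y)$ it follows that
$$\psi(z)\ge-L\,d(z,S_y)\ge-\kappa L\|v-y\|.$$
So $\psi(z)+\kappa L\|v-y\|$ has a local minimum on the graph at $(z_0,y)$. Lemma 2.4, with $\lambda$ small, gives (a).

The first inclusion in (6) follows from (3). For the second, apply (a) with $\varepsilon=1/j$ along a sequence defining a limiting normal. That sequence of normals is bounded. Hence the resulting $y_j^*$ are bounded and have a weak* convergent subsequence. ■

Next we show that an estimate at a single generic right-hand side extends to all nearby ones. The iteration in the proof is that of the density theorem of regularity theory; see [13].

**Lemma 3.2** *Let $X$ and $P$ be separable and let $F:X\times P\to2^Y$ have closed graph. There is a meager set $M\subset Y$ with the following property. Suppose that $y\in F(\bar x,\bar p)\setminus M$ and*
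$$d(x,G_y(p))\le\kappa\|v-y\|\tag{8}$$
*for all $(x,p,v)\in\mathrm{Graph}\,F$ near $(\bar x,\bar p,y)$. Then, for each $\kappa'>\kappa$,*
$$d(x,G_{y'}(p))\le\kappa'\|v-y'\|\tag{9}$$
*for all $(x,p,v)\in\mathrm{Graph}\,F$ near $(\bar x,\bar p,y)$ and all $y'$ near $y$.*

**Proof.** Let $B$ range over a countable base of $X\times P$, and let $q,r$ range over the positive rationals. Let $E(B,q,r)$ be the set of $t\in Y$ such that
$$d(x,G_t(p))\le q\|v-t\|\quad\text{whenever }(x,p)\in B,\ v\in F(x,p),\ \|v-t\|<r .$$
The boundary of a closed set is nowhere dense. Hence the union $M$ of the boundaries of the sets $\operatorname{cl}E(B,q,r)$ is meager.

Let $y$ be as in the statement and fix a rational $q\in(\kappa,\kappa')$. Then $y\in E:=E(B,q,r)$ for some $r$ and some $B\ni(\bar x,\bar p)$. Since $y\notin M$, the set $E$ is dense in an open ball $V$ about $y$ of radius less than $r/2$. Choose $\delta>0$ with
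$$B_\delta(y)\subset V,\qquad B_{(1+4q)\delta}(\bar x)\times B_\delta(\bar p)\subset B .$$

Let $x\in B_\delta(\bar x)$, $p\in B_\delta(\bar p)$, $v\in F(x,p)\cap B_\delta(y)$, $y'\in B_\delta(y)$ and $0<\varepsilon<\delta$. Put $x_0=x$ and $y_0=v$. Choose $y_j\in E\cap V$, $j\ge1$, with
$$y_j\to y',\qquad\sum_{j\ge0}\|y_{j+1}-y_j\|<\|v-y'\|+\varepsilon .$$
By the definition of $E$ we can choose successively $x_{j+1}\in G_{y_{j+1}}(p)$ with
$$\|x_{j+1}-x_j\|\le q\,(\|y_{j+1}-y_j\|+2^{-j-1}\varepsilon).$$
Indeed, these bounds sum to at most $q(\|v-y'\|+2\varepsilon)\le4q\delta$, so every $(x_j,p)$ stays in $B$. The sequence $(x_j)$ converges, and its limit lies in $G_{y'}(p)$ because the graph is closed. Letting $\varepsilon\to0$ gives (9). ■

The next lemma transfers normals from nearby right-hand sides to the given one.

**Lemma 3.3** *Let $Z^*$ be separable, let $F:Z\to2^Y$ have closed graph, and let $\mathcal O$ be a countable family of norm open subsets of $Z\times Z^*$. There is a meager set $M\subset Y$ with the following property. Suppose that $y\notin M$, that $F$ is subregular at $(z,y)$, and that $O\in\mathcal O$. Suppose also that there are sequences with*
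$$\mathrm{Graph}\,F\ni(z_j,y_j)\to(z,y),\qquad z_j^*\in D^*F(z_j;y_j)(y_j^*),\qquad(z_j,z_j^*)\in O .$$
*Then $O$ contains a pair $(u,u^*)$ with $u\in S_y$ and $u^*\in N(u,S_y)$.*

**Proof.** Let $R$ be the set of points at which $F$ is metrically regular. It is relatively open in the graph. For $O\in\mathcal O$ put
$$A(O):=\{t\in Y:\ (u,t)\in R\text{ and }u^*\in N(u,S_t)\text{ for some }(u,u^*)\in O\}.$$

We claim that $A(O)$ is open. Let $t_0\in A(O)$, with corresponding pair $(z_0,z_0^*)$. Choose $\varepsilon>0$ with $B_\varepsilon(z_0)\times B_{2\varepsilon}(z_0^*)\subset O$, and define $\psi$ by (7) and $L:=\|z_0^*\|+\varepsilon$. Choose $\kappa>0$ and $\lambda\in(0,\varepsilon/2)$ such that:

- $\psi\ge0$ on $S_{t_0}\cap B_{3\lambda}(z_0)$;
- every point of the graph in $B_{2\lambda}(z_0)\times B_\lambda(t_0)$ belongs to $R$ and satisfies (4) for all $y'\in B_\lambda(t_0)$.

Take $\tau\in(0,\lambda)$ with $2L\tau<\varepsilon\lambda$, and let $\|t-t_0\|<\min(\lambda,\tau/\kappa)$. By (4) there is $z_1\in S_t$ with $\|z_1-z_0\|<\tau$, so $\psi(z_1)\le L\tau$. Again by (4), each point of $S_t\cap B_\lambda(z_1)$ lies within $\tau$ of a point of $S_{t_0}\cap B_{3\lambda}(z_0)$. Thus $\psi\ge-L\tau$ on $S_t\cap B_\lambda(z_1)$.

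Lemma 2.4 now gives $u\in S_t\cap B_{2\lambda}(z_0)$ and $u^*\in N(u,S_t)$ with $\|u^*-z_0^*\|<2\varepsilon$. Hence $t\in A(O)$, which proves the claim.

Apply Lemma 3.2 with $X=Z$ and $P=\{0\}$. Let $M$ be the union of the resulting meager set and the boundaries of the open sets $A(O)$, $O\in\mathcal O$. Then $M$ is meager.

Under the hypotheses of the lemma we have $(z,y)\in R$, so $(z_j,y_j)\in R$ for large $j$. By (3), $y_j\in A(O)$ for these $j$. Thus $y\in\operatorname{cl}A(O)$. Since $y\notin M$, it follows that $y\in A(O)$. ■

**Theorem 3.4** *Let $Z^*$ be separable, let $Y$ be Asplund and let $F:Z\to2^Y$ have closed graph. There is a meager set $M\subset Y$ such that*
$$\tilde N(z,S_y)=\bigcup_{y^*\in Y^*}\tilde D^*F(z;y)(y^*)$$
*whenever $y\notin M$ and $F$ is subregular at $(z,y)$.*

**Proof.** Let $(a_i)$ be dense in $Z$. Apply Lemma 3.3 to the countable family of sets
$$\Big\{(u,u^*):\ \|u-a_l\|<\tfrac1k,\ \ \|u^*\|<n,\ \ |\langle u^*,a_i\rangle-q_i|<\tfrac1k\ \ (i\le k)\Big\},\tag{10}$$
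where $k,l,n\in\mathbb N$ and $q_1,\dots,q_k\in\mathbb Q$.

Let $y\notin M$, let $F$ be subregular at $(z,y)$, and let $z^*\in\tilde D^*F(z;y)(y^*)$. Take sequences as in Definition 2.2 and fix an integer $n>\sup_j\|z_j^*\|$. For each $k$ choose a set $O_k$ of the form (10), with these $k$ and $n$, that contains $(z,z^*)$. Then $(z_j,z_j^*)\in O_k$ for large $j$.

Lemma 3.3 gives $(u_k,u_k^*)\in O_k$ with $u_k\in S_y$ and $u_k^*\in N(u_k,S_y)$. We have $u_k\to z$, $\|u_k^*\|<n$, and $\langle u_k^*-z^*,a_i\rangle\to0$ for every $i$. Hence $u_k^*\to z^*$ weak*, and $z^*\in\tilde N(z,S_y)$. The opposite inclusion is in (6). ■

The first inclusion in (6) is exact for a set of right-hand sides that is large in the sense of measure.

**Theorem 3.5** *Let $Z^*$ be separable, let $\dim Y<\infty$ and let $F:Z\to2^Y$ have closed graph. There is a Lebesgue null set $E\subset Y$ such that the following hold whenever $y\notin E$ and $F$ is subregular at $(z_0,y)$.*

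(a) *For every $z_0^*\in N(z_0,S_y)$ there are $z_j\in S_y$ and $z_j^*\in D^*F(z_j;y)(y_j^*)$ with $(z_j,z_j^*)\to(z_0,z_0^*)$ in norm.*

(b) $\displaystyle\tilde N(z_0,S_y)=\bigcup_{y^*\in Y^*}D_0^*F(z_0;y)(y^*)$.

**Proof.** The statement is invariant under renorming, so we assume that the norm of $Z$ is $C^1$ away from the origin.

*1. The null set.* Let $a$ and $a^*$ range over countable dense subsets of $Z$ and $Z^*$. Let $\varepsilon,\rho$ range over the rationals in $(0,1)$, and let $k$ range over the positive integers. For each such choice with $F(B_\rho(a))\ne\emptyset$ put
$$\psi(z):=\frac\varepsilon\rho\|z-a\|^2-\langle a^*,z\rangle,\qquad
g(z,t):=\begin{cases}\psi(z)+k\,d(t,F(z)),&z\in B_\rho(a),\\+\infty,&\text{otherwise.}\end{cases}$$
Since the graph is closed and $\dim Y<\infty$, the distance $d(t,F(z))$ is lower semicontinuous in $z$ and is attained when finite.

By Theorem 2.5 there is a $C^1$ function $h$ with $\|h\|_\infty+\|h'\|_\infty<\varepsilon\rho/8$ such that
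$$w(t):=\min_Z\,(g(\cdot,t)+h)$$
exists for every $t\in Y$. Fix one such $h$. The function $w$ is $k$-Lipschitz, so by Rademacher's theorem it is differentiable outside a null set. Let $E$ be the union of these countably many null sets.

*2. Choice of parameters.* Let $y\notin E$, let $F$ be subregular at $(z_0,y)$ with constant $\kappa$, and let $z_0^*\in N(z_0,S_y)$. Put
$$L:=\|z_0^*\|+6,\qquad k:=\lceil4\kappa L\rceil .$$
Given a rational $\varepsilon\in(0,1)$, choose a rational $\rho\in(0,\varepsilon)$ so small that the subregularity inequality holds on $B_{2\rho}(z_0)\times B_{\rho/\kappa}(y)$ and
$$\langle z_0^*,u-z_0\rangle\le\frac\varepsilon{12}\|u-z_0\|\quad\text{for }u\in S_y\cap B_{3\rho}(z_0).$$
Choose $a$ and $a^*$ with $\|a-z_0\|<\rho/2$ and $\|a^*-z_0^*\|<\varepsilon/12$. Take the corresponding $\psi,g,h,w$ and set $\Psi:=\psi+h$.

The function $\Psi$ is $L$-Lipschitz on $B_{2\rho}(a)$. Moreover,
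$$u\in S_y\cap B_{2\rho}(a),\quad\Psi(u)\le\Psi(z_0)\quad\Longrightarrow\quad\|u-a\|<\rho .\tag{11}$$
Indeed, such a point satisfies
$$\frac\varepsilon\rho\|u-a\|^2\le\frac\varepsilon\rho\|z_0-a\|^2+\langle a^*,u-z_0\rangle+2\|h\|_\infty<\frac{\varepsilon\rho}4+\frac{\varepsilon\rho}2+\frac{\varepsilon\rho}4 .$$

*3. The minimizer lies in $S_y$.* Choose $z\in B_\rho(a)$ and $v\in F(z)$ with $w(y)=\Psi(z)+k\|v-y\|$. Since $w(y)\le\Psi(z_0)$, we have $k\|v-y\|\le2L\rho$, and so $2\kappa\|v-y\|\le\rho$.

Suppose that $v\ne y$. Subregularity gives $u\in S_y$ with $\|u-z\|\le2\kappa\|v-y\|$. Then $u\in B_{2\rho}(a)$ and
$$\Psi(u)\le\Psi(z)+2\kappa L\|v-y\|<w(y)\le\Psi(z_0).$$
By (11), $u\in B_\rho(a)$. But then $w(y)\le\Psi(u)$, a contradiction. Thus $z\in S_y$ and $w(y)=\Psi(z)$, and (11) gives $\|z-a\|<\rho$.

*4. The normal.* For all $(z',t)\in\mathrm{Graph}\,F$ with $z'\in B_\rho(a)$ we have $w(t)-\Psi(z')\le0$, with equality at $(z,y)$. The left side is Fréchet differentiable at $(z,y)$ because $y\notin E$. Therefore
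$$z^*:=-\Psi'(z)\in D^*F(z;y)(y^*),\qquad y^*:=-w'(y).$$
Here $\|z-z_0\|<2\varepsilon$, $\|z^*-z_0^*\|<4\varepsilon$ and
$$\|y^*\|\le4\kappa(\|z_0^*\|+6)+1.\tag{12}$$
This proves (a).

For (b), apply this construction, with $\varepsilon\to0$, to the terms of a sequence defining an element of $\tilde N(z_0,S_y)$. The same $\kappa$ serves for all late terms. By (12) the resulting multipliers are bounded, so they have a convergent subsequence. This gives one inclusion, and (6) gives the other. ■

We can now state the implicit multifunction theorem. Write $F_p:=F(\cdot,p)$. Condition (iii) below is condition (iv) of [15, Theorem 3.6] for $F-y$, required only for values near $y$. Conclusions (a)–(c) are essentially known. The new assertions are (d), (e) and the converse.

**Theorem 3.6** *Let $X$ and $P$ have separable duals, let $Y$ be Asplund and let $F:X\times P\to2^Y$ have closed graph. There are a meager set $M\subset Y$ and, if $\dim Y<\infty$, a Lebesgue null set $E\subset Y$, both depending only on $F$, with the following properties. Suppose that*

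(i) $y\in F(\bar x,\bar p)$;

(ii) $d(y,F(\bar x,p))\to0$ *as* $p\to\bar p$;

(iii) *there are $\sigma,\delta>0$ such that, for all $x\in B_\delta(\bar x)$ and $p\in B_\delta(\bar p)$ with $y\notin F(x,p)$,*
$$\begin{aligned}\sigma\le\lim_{\eta\downarrow0}\inf\{\|x^*\|:\ &x^*\in D^*F_p(x';v)(y^*),\ \|y^*\|=1,\\&x'\in B_\eta(x),\ v\in\mathrm{pr}_\eta(y,F(x',p))\cap B_\delta(y)\}.\end{aligned}$$

*Then there are open neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ such that*

(a) $W\cap G_y(p)\ne\emptyset$ *for all $p\in V$;*

(b) $d(x,G_y(p))\le d(y,F(x,p))/\sigma$ *for all $(x,p)\in W\times V$.*

*Moreover, the following hold for every $(x,p)\in W\times V$ with $x\in G_y(p)$ and every $x^*\in X^*$.*

(c) *We have*
$$\tilde D^*G_y(p;x)(x^*)\subset\bigcup_{y^*}\{p^*:(-x^*,p^*)\in\tilde D^*F(x,p;y)(y^*)\},\tag{13}$$
$$\tilde D^*G_y(p;x)(x^*)\supset\bigcup_{y^*}\{p^*:(-x^*,p^*)\in D_0^*F(x,p;y)(y^*)\}.\tag{14}$$

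(d) *If $y\notin M$, then (13) is an equality.*

(e) *If $\dim Y<\infty$ and $y\notin E$, then (14) is an equality. In this case every $(x,p,x^*,p^*)$ with $p^*\in D^*G_y(p;x)(x^*)$ is a norm limit of quadruples satisfying $x_j\in G_y(p_j)$ and $(-x_j^*,p_j^*)\in D^*F(x_j,p_j;y)(y_j^*)$ for some $y_j^*$.*

*Conversely, suppose that $y\notin M$, that* (i) *holds, and that* (b) *holds for some $\sigma>0$ and some neighborhoods $W,V$. Then, for every $\sigma'\in(0,\sigma)$,*
$$\|x^*\|\ge\sigma'\|y^*\|\quad\text{whenever }x^*\in D^*F_p(x;v)(y^*)\tag{15}$$
*and $(x,p,v)\in\mathrm{Graph}\,F$ is near $(\bar x,\bar p,y)$. In particular,* (iii) *holds with $\sigma'$ in place of $\sigma$.*

**Proof.** For (a) and (b) we use a lower semicontinuous envelope, as in [20]. Put $r:=\min(\delta,\sigma\delta/2)$. We claim that
$$d(x_0,G_y(p))\le\|v_0-y\|/\sigma\tag{16}$$
whenever $x_0\in B_{\delta/2}(\bar x)$, $p\in B_\delta(\bar p)$, $v_0\in F(x_0,p)$ and $\|v_0-y\|<r$.

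If not, there is $\sigma_1\in(0,\sigma)$ with
$$\|v_0-y\|/\sigma_1<\min\{d(x_0,G_y(p)),\delta/2\}.$$
Let $f$ be the lower semicontinuous envelope of $d(y,F(\cdot,p))$. Since the graph is closed, the zero set of $f$ is $G_y(p)$. Ekeland's principle gives a point $x_1$ that minimizes $f+\sigma_1\|\cdot-x_1\|$ and satisfies $f(x_1)+\sigma_1\|x_1-x_0\|\le f(x_0)$. Hence $x_1\in B_\delta(\bar x)\setminus G_y(p)$ and $0<f(x_1)<\delta$.

The convex function $\|v-y\|+\sigma_1\|x-x_1\|$ has infimum $f(x_1)$ on $\mathrm{Graph}\,F_p$, and it has a minimizing sequence whose first components tend to $x_1$. Apply Lemma 2.4 along this sequence, with $\varepsilon=\lambda$ tending to zero sufficiently slowly. We obtain $x_j^*\in D^*F_p(u_j;v_j)(y_j^*)$ with
$$u_j\to x_1,\qquad\|v_j-y\|\to f(x_1),\qquad\|y_j^*\|\to1,\qquad\limsup_j\|x_j^*\|\le\sigma_1 .$$
Since $\liminf_jd(y,F(u_j,p))\ge f(x_1)$, for each $\eta>0$ we eventually have $v_j\in\mathrm{pr}_\eta(y,F(u_j,p))\cap B_\delta(y)$. After division by $\|y_j^*\|$ this contradicts (iii) at $(x_1,p)$. Thus (16) holds.

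Let $W$ be the open ball about $\bar x$ of radius $\rho<r/(2\sigma)$. By (ii), choose an open neighborhood $V\subset B_\delta(\bar p)$ of $\bar p$ on which $d(y,F(\bar x,p))<\sigma\rho$. Then (16) at $\bar x$ gives (a). If $d(y,F(x,p))<r$, then (b) follows from (16). Otherwise (a) gives $d(x,G_y(p))<2\rho<r/\sigma$, and (b) holds again.

By (b), $F$ is subregular at $((x,p),y)$ for every $(x,p)\in S_y\cap(W\times V)$. Let $M$ be the union of the meager sets of Lemma 3.2 and Theorem 3.4, and let $E$ be the null set of Theorem 3.5. In view of (5), conclusions (c), (d) and (e) follow from Lemma 3.1, Theorem 3.4 and Theorem 3.5 respectively.

For the converse, (b) implies (8) with $\kappa=1/\sigma$. Lemma 3.2 gives (9) with $\kappa'=1/\sigma'$. Let $x^*\in D^*F_p(x;v)(y^*)$ with $(x,p,v)$ near $(\bar x,\bar p,y)$, and let $e\in Y$ be a unit vector. For small $t>0$, (9) gives $x_t\in G_{v-te}(p)$ with $\|x_t-x\|\le\kappa't+t^2$. By the definition of the coderivative,
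$$\langle x^*,x_t-x\rangle+t\langle y^*,e\rangle\le o(t).$$
Hence $\langle y^*,e\rangle\le\kappa'\|x^*\|$, which proves (15). ■

**Remark 3.7** Conclusions (c)–(e) use only the subregularity of $F$ jointly in $(x,p)$. They therefore remain valid wherever that property holds, even if (ii) or (iii) fails. At a normally regular point of the graph the three coderivatives of $F$ coincide. There (3) and (c) recover the equality of [15, Proposition 3.7] for every $y$.

## 4 Aubin Continuity, Generalized Equations and Intersections

Let $\operatorname{lip}G(\bar p,\bar x)$ be the infimum of all $L>0$ for which there are neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ such that
$$W\cap G(p)\subset G(p')+L\|p-p'\|B_1(0)\quad(p,p'\in V).$$
Aubin continuity means that this number is finite. For a multifunction with closed graph between Asplund spaces, it equals the infimum of all $L>0$ such that $\|p^*\|\le L\|x^*\|$ whenever $p^*\in D^*G(p;x)(x^*)$ and $(p,x)$ is near $(\bar p,\bar x)$ [18, Theorem 4.7]. For generic $y$ we can compute it directly from $F$.

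**Theorem 4.1** *Let $X,P,Y$ and $F$ be as in Theorem 3.6. For all $y$ outside a meager set, the following holds at every $(\bar x,\bar p)$ such that $F$ is subregular at $((\bar x,\bar p),y)$. The number $\operatorname{lip}G_y(\bar p,\bar x)$ equals the infimum $\ell$ of all $L>0$ such that*
$$\|p^*\|\le L\|x^*\|\quad\text{whenever }(x^*,p^*)\in D^*F(x,p;v)(y^*)$$
*and $(x,p,v)\in\mathrm{Graph}\,F$ is near $(\bar x,\bar p,y)$. In particular, $G_y$ is Aubin continuous there if and only if $\ell<\infty$.*

**Proof.** By Lemma 3.1(a), the displayed inequality passes to all Fréchet normals to $S_y$ near $(\bar x,\bar p)$. Hence $\operatorname{lip}G_y(\bar p,\bar x)\le\ell$.

For the reverse inequality, apply Lemma 3.3 to the sets
$$B\times\{(x^*,p^*):\|p^*\|>L\|x^*\|\},$$
where $B$ belongs to a countable base of $X\times P$ and $L>0$ is rational. Let $y$ lie outside the resulting meager set. If $L<\ell$, the hypothesis of that lemma holds for every $B\ni(\bar x,\bar p)$. Thus $S_y$ has Fréchet normals with $\|p^*\|>L\|x^*\|$ at points arbitrarily close to $(\bar x,\bar p)$. Hence $\operatorname{lip}G_y(\bar p,\bar x)\ge L$. ■

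**Example 4.2** In the same spaces, consider the generalized equation $y\in g(x,p)+H(x)$, where $g$ is $C^1$ and $H$ has closed graph. Put $F=g+H$. The change of variables $v\mapsto v-g(x,p)$ gives
$$\tilde D^*F(x,p;y)(y^*)=g'(x,p)^*y^*+\tilde D^*H(x;y-g(x,p))(y^*)\times\{0\}.$$
By Theorem 3.4, for generic $y$ and at every solution where $F$ is subregular,
$$\tilde D^*G_y(p;x)(x^*)=\{(g_p')^*y^*:\ -x^*-(g_x')^*y^*\in\tilde D^*H(x;y-g(x,p))(y^*)\}.$$
In contrast to the equalities of [16, 18], this requires neither surjectivity of $g_p'$ nor normal regularity of the graph of $H$.

**Corollary 4.3** *Let $Z^*$ be separable and let $A,B\subset Z$ be closed. For all $y\in Z$ outside a meager set,*
$$\tilde N(z,A\cap(B+y))=\tilde N(z,A)+\tilde N(z-y,B)$$
*at every $z\in A\cap(B+y)$ for which there is $\kappa>0$ with $d(u,A\cap(B+y))\le\kappa\,d(u,B+y)$ for all $u\in A$ near $z$.*

**Proof.** Put $F(u)=u-B$ for $u\in A$ and $F(u)=\emptyset$ otherwise. Then $S_y=A\cap(B+y)$, and the assumed inequality implies subregularity at $(z,y)$. The isomorphism $(u,v)\mapsto(u,u-v)$ maps the graph onto $A\times B$. Hence the limiting normals to the graph at $(z,y)$ are the pairs $(a^*+b^*,-b^*)$ with $a^*\in\tilde N(z,A)$ and $b^*\in\tilde N(z-y,B)$. Apply Theorem 3.4. ■

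## 5 The Exceptional Right-Hand Sides

The converse in Theorem 3.6 can fail at an individual right-hand side. Take $F(x,p)=2x+x\sin(1/x)$, with $F(0,p)=0$. Estimate (b) holds for $y=0$ with $\sigma=1$. However, $\partial F/\partial x$ vanishes at points arbitrarily close to $0$, so (iii) fails for every $\sigma$.

The remaining examples share one construction. Let $X=Y=\mathbb R$, let $P$ be a Hilbert space, and let $\varphi:P\times\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz for the Hilbert product norm. Define $F(x,p)$ to be the unique $y$ with $x=y+\varphi(p,y)$. Then $F$ is Lipschitz and
$$G_y(p)=\{y+\varphi(p,y)\}.$$
Estimate (9) holds globally with $\kappa'=3/2$. By the last step of the proof of Theorem 3.6, conditions (i)–(iii) hold at every point of the graph with $\sigma=2/3$.

Substituting $x=y+\varphi(p,y)$ in Definition 2.1 identifies the nonzero Fréchet normals to the graph. They are the vectors
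$$\lambda\,(-1,\xi,1+\eta),\tag{17}$$
where either $\lambda>0$ and $(\xi,\eta)$ is a Fréchet subgradient of $\varphi$ at $(p,y)$, or $\lambda<0$ and it is a Fréchet supergradient. In both cases $\|(\xi,\eta)\|\le1/2$.

**Example 5.1** *At a prescribed right-hand side, the three coderivatives of $F$ at a point do not determine the coderivative of $G_y$.*

Let $P=\mathbb R$ and $c\in\{0,1/4\}$. The function
$$\varphi_0(p,y)=cp+\tfrac y8\sin\log|y|,\qquad\varphi_0(p,0)=cp,$$
is $\frac13$-Lipschitz. Consider the disjoint discs with centers $m_j=(2^{-j},2^{-j})$ and radii $r_j=2^{-j-2}$. In the $j$th disc replace $\varphi_0$ by
$$\min\{\varphi_0,\ \varphi_0(m_j)-\tfrac{r_j}6+\tfrac12\|\cdot-m_j\|\}\quad\text{if $j$ is even,}$$
$$\max\{\varphi_0,\ \varphi_0(m_j)+\tfrac{r_j}6-\tfrac12\|\cdot-m_j\|\}\quad\text{if $j$ is odd.}$$
The boundary values are unchanged, so the resulting function $\varphi$ is $\frac12$-Lipschitz.

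At $m_j$, every vector of norm at most $1/2$ is a subgradient if $j$ is even and a supergradient if $j$ is odd. For both values of $c$, the limiting normal cone to the graph at the origin is therefore
$$\{\lambda(-1,\xi,1+\eta):\lambda\in\mathbb R,\ \xi^2+\eta^2\le1/4\}.$$
At each point $(p,0)$, both one-sided difference quotients of $\varphi$ in $y$ oscillate between $-1/8$ and $1/8$. By (17), all Fréchet normals at points with $y=0$ vanish.

Thus $D^*F$, $D_0^*F$ and $\tilde D^*F$ at the origin do not depend on $c$. Yet $G_0(p)=\{cp\}$, whose coderivative is $x^*\mapsto\{cx^*\}$.

**Example 5.2** *Given a meager set $M\subset\mathbb R$, there is an $F$ for which (13) is strict at some solution for every $y\in M$.*

Let $P=\mathbb R$ and $M\subset\bigcup_nK_n$, with each $K_n$ closed and nowhere dense. For $j\ge3$ choose a locally finite set $T_{nj}\subset\mathbb R\setminus K_n$ that is $2^{-j}$-dense in $\mathbb R$. About each point $(n+2^{-j},t)$, $t\in T_{nj}$, place an open disc of radius less than $2^{-j-2}$ that misses $\mathbb R\times K_n$. Take the radii so small that all the discs are disjoint. Let $\varphi$ be half the distance to the complement of their union.

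Each disc contains a point where $\varphi$ is differentiable with gradient $(1/2,0)$. For $y\in K_n$ such points accumulate at $(n,y)$. By (17), the right side of (13) at $(x,p)=(y,n)$ and $x^*=1$ contains $1/2$. The left side is $\{0\}$, because $G_y$ is constant near $n$.

**Example 5.3** *Given a null set $E\subset\mathbb R$, there is an $F$ for which (14) is strict at every solution for every $y\in E$.*

We use the classical construction of a Lipschitz function that is nondifferentiable on $E$. Choose open sets $U_1\supset U_2\supset\dots\supset E$, with $U_1$ of finite measure, such that each component $(a,b)$ of $U_j$ satisfies
$$\int_{U_{j+1}\cap(a,b)}\frac{dt}{\min(t-a,b-t)}<2^{-j}.$$
For $y\in(a,b)$, the set $U_{j+1}$ then occupies a fraction less than $2^{-j}$ of each of the intervals $(a,y)$ and $(y,b)$. In particular, the lengths of the components tend to zero. Put $P=\mathbb R$ and
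$$A=\bigcup_{j\text{ odd}}(U_j\setminus U_{j+1}),\qquad\varphi(p,y)=\frac12\int_0^y\mathbf 1_A(t)\,dt .$$
At each $y\in E$, both one-sided difference quotients of $\varphi$ in $y$ oscillate between $0$ and $1/2$. By (17), the right side of (14) is empty for $x^*\ne0$. The left side is $\{0\}$, because $G_y$ is constant.

A meager set can have full measure and a null set can be residual. Examples 5.2 and 5.3 therefore also show that category and measure cannot be interchanged in Theorem 3.6.

**Example 5.4** *If $P$ is a nonseparable Hilbert space, (13) can be strict at some solution for every $y$.*

Let $P=\ell_2(\mathbb R)$, with orthonormal basis $(e_t)_{t\in\mathbb R}$. In $P\times\mathbb R$ take the disjoint open balls with centers $((1+2^{-j})e_t,\ t+2^{-j})$ and radii $2^{-j-2}$, where $t\in\mathbb R$ and $j\ge3$. Let $\varphi$ be half the distance to the complement of their union.

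For every $y$, points where $\varphi$ has gradient $(e_y/2,0)$ accumulate at $(e_y,y)$, while $G_y$ is constant near $e_y$. At $(x,p)=(y,e_y)$ and $x^*=1$, the right side of (13) contains $e_y/2$ and the left side is $\{0\}$.

## References

[1] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res. **1** (1976), 165–174.

[2] N. D. Cuong and A. Y. Kruger, *Uniform regularity of set-valued mappings and stability of implicit multifunctions*, arXiv:2001.07609.

[3] R. Deville, G. Godefroy and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.

[4] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[5] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

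[6] M. Durea and R. Strugariu, *Openness stability and implicit multifunction theorems. Applications to variational systems*, arXiv:1102.0415.

[7] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

[8] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen **2** (1951), 100–102.

[9] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl. **5** (1970), 225–229.

[10] H. Gfrerer and J. V. Outrata, *On Lipschitzian properties of implicit multifunctions*, SIAM J. Optim. **26** (2016), 2160–2189.

[11] R. Henrion, A. Jourani and J. V. Outrata, *On the calmness of a class of multifunctions*, SIAM J. Optim. **13** (2002), 603–618.

[12] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl. **335** (2007), 882–901.

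[13] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

[14] A. D. Ioffe and J. V. Outrata, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal. **16** (2008), 199–227.

[15] Yu. S. Ledyaev and Q. J. Zhu, *Implicit multifunction theorems*, Set-Valued Anal. **7** (1999), 209–238; corrected version, 2006.

[16] A. B. Levy and B. S. Mordukhovich, *Coderivatives in parametric optimization*, Math. Program. **99** (2004), 311–327.

[17] A. B. Levy, R. A. Poliquin and L. Thibault, *Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings*, Trans. Amer. Math. Soc. **347** (1995), 1269–1294.

[18] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[19] H. V. Ngai and M. Théra, *Error bounds and implicit multifunction theorem in smooth Banach spaces and applications to optimization*, Set-Valued Anal. **12** (2004), 195–223.

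[20] H. V. Ngai, N. H. Tron and M. Théra, *Implicit multifunction theorems in complete metric spaces*, Math. Program. **139** (2013), 301–326.

[21] H. Topalova and N. Zlateva, *Simultaneous perturbed minimization of a convergent sequence of functions*, preprint.
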